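# One-Shot Fourier Ensemble Estimation for Federated Quantile Regression: The Exact Minimax Variance under Non-Gaussian Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated quantile regression with structured data, each agent records the response and its own subset of the features, and possibly no agent records them all. The existing one-shot theory requires Gaussian features, and its estimator has minimum variance only among weighted combinations of local fits. We remove both restrictions. For any feature law with a finite, nonsingular covariance and any independent error law, we construct an asymptotically normal one-shot estimator whose messages grow arbitrarily slowly with the sample size. Under a nonvanishing condition, it attains the exact local minimax risk among all estimators, including those that pool the raw data. The condition always holds for Gaussian and multivariate $t$ features. It holds for almost every coefficient vector when the features have an exponential moment. Even with Gaussian features and errors, the variance can be smaller than that of the optimally weighted quantile or least squares ensemble by an unbounded factor. We also show that some restriction on the errors is unavoidable: under the quantile restriction alone, the coefficients are not identified.

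## 1 Introduction

Federated learning estimates a common model from summaries of data held by different agents. Quantile regression suits this setting because it needs no moments of the response (Koenker, 2005). The problem is harder when agents measure different features, since each local regression then has its own omitted-variable bias.

Anonymous (n.d.), cited below as [OSW], corrects these biases linearly and combines the local quantile fits with matrix weights. Its main result, Theorem 4.5, asserts asymptotic normality under Gaussian features and identifies the best weights. It leaves non-Gaussian features for future work, and it does not consider whether other summaries could give a smaller variance. This paper addresses both questions.

### 1.1 Main Contribution

Our agents send values of their empirical characteristic functions. The unknown error law enters all of these through one common factor, which the server can cancel. The results are as follows.

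1. **Non-Gaussian features.** The estimator is asymptotically normal, with a consistent variance estimate, under two moments of the features and no moment or smoothness condition on the errors (Theorem 4.6). The feature law may be estimated from unlabeled data.
2. **Optimality among all estimators.** We determine the local minimax risk of the pooled raw data, including its constant, and show that one round attains it (Theorem 4.8).
3. **A gain in the Gaussian case.** Our covariance never exceeds the minimum covariance of [OSW] or of Cheng et al. (2023), and the gain is unbounded (Corollary 4.10 and Section 5).
4. **A necessary correction.** We assume that the errors are independent of the features. Without a restriction of this kind, no estimator is consistent, so Theorem 4.5 of [OSW] fails as stated (Proposition 4.4).

### 1.2 Related Work

**Regression with structured missing features.** The weighted ensemble originates in the least squares method COLLAB of Cheng et al. (2023). For Gaussian data, they prove it optimal among procedures based on local least squares fits. Their lower bound for raw data does not match, and they pose the non-Gaussian extension as open. Risebrow and Berrett (2026) obtain finite-sample minimax rates, up to constants, for sub-Gaussian features and errors with eight moments. Kundu et al. (2019) combine reduced-model fits using a reference sample of features and a parametric outcome model. Exact efficiency results include those of Berrett (2024) and, with one round of communication, Huang et al. (2025). Both require a fully observed sample. To our knowledge, the exact bound with an unknown error law and no complete labeled observation has not been attained before, even centrally.

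**Fourier and moment methods.** We borrow several ideas. Feuerverger and McDunnough (1981) showed that characteristic function moments approach parametric efficiency. Carrasco and Florens (2000) regularized the weights of such moment methods, and Keriven et al. (2018) used Fourier moments as data sketches. Our cancellation is the cross-relation of blind channel identification (Xu et al., 1995), and is an instance of functional differencing (Bonhomme, 2012). The variational description of information follows Huber (1964). The main new step is Lemma A.1, which shows that the cross-relations lose no information. Its proof adapts the division argument behind Wiener's (1932) Tauberian theorem.

## 2 Preliminaries

**Quantile regression.** Let
$$y=x^\top\beta+\xi,\qquad x\sim G\text{ on }\mathbb R^d,\qquad \xi\sim F,$$
and write $\theta=(\beta,F,G)$, $Z=x^\top\beta$ and $\Sigma=\operatorname{Cov}(x)$. If $\xi$ is independent of $x$, the conditional $\tau$-quantile of $y$ is $F^{-1}(\tau)+x^\top\beta$. The model of [OSW] sets $F^{-1}(\tau)=0$; we allow any intercept. The target is $\beta$. The characteristic functions of $x$ and $\xi$ are $\varphi$ and $\varphi_\xi$. We write $\langle y\rangle=(1+y^2)^{1/2}$, and $\mathbf e_k$ is the $k$th basis vector.

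**Structured data.** Agent $m\le M$ holds $n_m$ independent copies of $(x_{S_m},y)$, where $S_m\subseteq[d]$. The server holds $n_0$ unlabeled copies of $x$. All samples are independent. With $N=\sum_{m\ge1}n_m$, we keep $d$ and $M$ fixed and let
$$n_m/N\to\pi_m>0,\qquad N/n_0\to\kappa\in[0,\infty).$$
We also allow $G$ to be known. In that case unlabeled averages are replaced by expectations and $N/n_0=0$.

As in earlier work, put $\Sigma_m=\operatorname{Cov}(x_{S_m})$ and $T_m=\Sigma_m^{-1}\operatorname{Cov}(x_{S_m},x)$. The local residual is $\xi_m=y-x_{S_m}^\top T_m\beta$.

**Cross-relations.** Let $\mathsf m\sim\pi$ be independent of $(x,\xi)$. Set $w=(\mathsf m,x_{S_{\mathsf m}})$ and $O=(w,y)$. A *channel* is a pair $j=(m,u)$ with $u\in\mathbb R^d$ supported on $S_m$. Define
$$\chi_j(w)=\pi_m^{-1}1\{\mathsf m=m\}e^{iu^\top x},\qquad v_j(t)=E[\chi_je^{itZ}]=\varphi(t\beta+u).$$
With independent errors, $\Phi_j(t):=Ee^{i(ty+u^\top x)}=\varphi_\xi(t)v_j(t)$. Hence the functions
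$$\psi_{t,j,j'}(O)=e^{ity}\{\chi_j(w)v_{j'}(t)-\chi_{j'}(w)v_j(t)\}\tag{1}$$
have mean zero for every $F$. Equivalently,
$$E\psi(w,Z+c)=0\quad\text{for all }c\in\mathbb R.\tag{2}$$
Let $\mathcal T$ be the real span of their real and imaginary parts. The sensitivity and variance of an estimating function $\psi$ are
$$\Lambda\psi=E[x\,\partial_y\psi],\qquad Q(\psi)=E\operatorname{Var}(\psi\mid\mathsf m)+\kappa\operatorname{Var}(E[\psi\mid x]).$$
The second term of $Q$ is the cost of estimating $G$. Our variance bound is the matrix $C^\star=C^\star(\theta)$ defined by
$$a^\top C^\star a=\inf\{Q(\psi):\psi\in\mathcal T,\ \Lambda\psi=a\}.\tag{3}$$

## 3 Methodology

Choose integers $K=K_N\to\infty$ with $K=N^{o(1)}$, and put $\eta=1/K$. Fix a dense sequence $(t_l)$ in $\mathbb R$. For each $m$, fix a sequence $(u_{m,l})$ dense among the vectors supported on $S_m$. Arrange that $|t_l|,|u_{m,l}|\le l$. The *grid* consists of the frequencies $t_l$ and the channels $(m,u_{m,l})$ with $l\le K$.

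**Step 1: Local sketches.** Let $B_m\in\mathbb R^{2K^2}$ list the cosines and sines of $t_ly+u_{m,l'}^\top x$ for $l,l'\le K$. Agent $m$ sends its sample mean $\bar B_m$ and sample covariance $\widehat V_m$. The mean gives the empirical values $\widehat\Phi_j(t)$ on the grid. The agent also sends $\widehat\Phi_{(m,0)}(\eta)$ and $\widehat\Phi_{(m,\eta\mathbf e_k)}(\eta)$ for $k\in S_m$.

**Step 2: Fourier ensemble estimation.** The server computes a pilot estimate and one weighted correction, as described in Section 3.1.

**Step 3: Distribution.** The server returns $\widehat\beta$ and its covariance estimate.

**Remark 3.1.** Each message contains $O(K^4+d)$ numbers, and $K$ may diverge arbitrarily slowly. Means and covariances from agents with the same feature set can be merged exactly. Thus $M$ only counts distinct feature sets, and the number of physical agents is unrestricted.

### 3.1 Fourier Ensemble Estimation

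**Pilot.** Let $\widehat\varphi$ be the empirical characteristic function of the unlabeled sample. For each $k\in[d]$, choose an agent $m$ with $k\in S_m$ and put
$$\widehat R_k(b)=\widehat\Phi_{(m,\eta\mathbf e_k)}(\eta)\,\widehat\varphi(\eta b)-\widehat\Phi_{(m,0)}(\eta)\,\widehat\varphi(\eta b+\eta\mathbf e_k).$$
Let $\widetilde\beta$ be a measurable minimizer of $|\widehat R(b)|$ over $|b|\le\sqrt K$.

**Aggregation.** Let $\widehat g(b)$ stack the real and imaginary parts of
$$\widehat\Phi_j(t)\,\widehat\varphi(tb+u')-\widehat\Phi_{j'}(t)\,\widehat\varphi(tb+u)$$
over all $t$, $j=(m,u)$ and $j'=(m',u')$ on the grid. Let $B_0(x;b)$ list the cosines and sines of $(tb+u)^\top x$ on the grid, with unlabeled sample mean $\bar B_0(b)$. Then $\widehat g(b)$ is a fixed bilinear function of $(\bar B_1,\dots,\bar B_M)$ and $\bar B_0(b)$.

At $b=\widetilde\beta$, let $\widehat P_m$ be the Jacobian of this function in $\bar B_m$, let $\widehat V_0$ be the sample covariance of $B_0$, and let $\widehat D=\partial_b\widehat g$. Define
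$$\widehat\Omega=\sum_{m=0}^M\frac N{n_m}\widehat P_m\widehat V_m\widehat P_m^\top,\qquad \widehat W=(\widehat\Omega+K^{-1}I)^{-1},\qquad \widehat C=(\widehat D^\top\widehat W\widehat D)^{-1},$$
$$\widehat\beta=\widetilde\beta-\widehat C\widehat D^\top\widehat W\,\widehat g(\widetilde\beta).\tag{4}$$
Set $\widehat C=0$ if the last inverse does not exist. The procedure estimates no density.

## 4 Theoretical Properties

All proofs are in the Appendix.

**Assumption 4.1 (Features).** $E|x|^2<\infty$ and $\Sigma\succ0$.

**Assumption 4.2 (Coverage).** $\bigcup_mS_m=[d]$.

**Assumption 4.3 (Errors).** $\xi$ is independent of $x$. Its law is arbitrary.

Suppose $x$ has full support, as in [OSW], and every conditional quantile is affine in $x$. Then Assumption 4.3 holds automatically, because quantile hyperplanes cannot cross and so must be parallel. A restriction at one quantile level is not enough for estimation.

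**Proposition 4.4 (Non-identification).** *Let $d\ge2$, $\Sigma\succ0$ and $\tau\in(0,1)$. There are two laws of $(x,y)$, both with $x\sim\mathcal N(0,\Sigma)$, such that:*

- *their conditional $\tau$-quantiles are $x^\top\mathbf 1$ and $2x^\top\mathbf 1$, respectively;*
- *under each law, the error density given any subset of the features is continuous at zero, with value one;*
- *the law of $(x_S,y)$ is the same under both, for every $S\subsetneq[d]$.*

So, if no agent sees every feature, the assumptions of [OSW] admit no consistent estimator. From now on, Assumptions 4.1–4.3 are in force.

We measure the distance between parameters by $|\beta-\beta'|+d_L(F,F')+W_2(G,G')$, using the Lévy and quadratic Wasserstein metrics. Let $U_\delta$ be the open $\delta$-ball around $\theta$ in the model, with $G'=G$ if $G$ is known. Let $\ell\ge0$ be any bounded, continuous, symmetric loss with convex sublevel sets. The local risk of an estimator $T$ is
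$$\mathcal R_{N,\delta}(T)=\sup_{\theta'\in U_\delta}E_{\theta'}\,\ell\big(\sqrt N(T-\beta')\big).$$
Write $\ell[C]$ for the mean of $\ell$ under $\mathcal N(0,C)$.

**Lemma 4.5 (Consistency).** *Along every sequence $\theta_N\to\theta$, we have $\widetilde\beta-\beta_N=O_p(K^2/\sqrt N)$.*

**Theorem 4.6 (Asymptotic normality).** *Formula (3) defines a finite positive semidefinite matrix. At every $\theta$,*
$$\sqrt N(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,C^\star),\qquad \widehat C\xrightarrow{p}C^\star.$$
*Moreover, $\lim_{\delta\downarrow0}\limsup_N\mathcal R_{N,\delta}(\widehat\beta)\le\ell[C^\star]$.*

### 4.1 Minimum Variance among All Estimators

For optimality, each frequency of the error law must reach some agent.

**Condition V.** For every $t\in\mathbb R$, some channel $j$ has $v_j(t)\ne0$.

**Lemma 4.7.** *Condition V holds in each of these cases:*

1. *for every $\beta$, if $\varphi$ has no real zero, as for Gaussian, multivariate $t$ and all infinitely divisible laws;*
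2. *for every $G$, if some $S_m$ contains the support of $\beta$;*
3. *for Lebesgue-almost every $\beta$, if $Ee^{c|x|}<\infty$ for some $c>0$.*

The third case includes all bounded designs, discrete or continuous.

For an integer $\nu\ge1$, call $\theta$ *$\nu$-moderate* if $E|x|^{2\nu}<\infty$ and $F$ has a positive, absolutely continuous density $f$ with finite Fisher information that satisfies
$$f(y+c)\le C\langle c\rangle^{2\nu}f(y)\quad\text{for all }y,c.\tag{5}$$
Every Student density satisfies (5) for some $\nu$, and the Cauchy density does so with $\nu=1$.

**Theorem 4.8 (Exact local minimax risk).** *Under Condition V, for every error law $F$,*
$$\lim_{\delta\downarrow0}\liminf_N\ \inf_T\mathcal R_{N,\delta}(T)=\lim_{\delta\downarrow0}\limsup_N\mathcal R_{N,\delta}(\widehat\beta)=\ell[C^\star].$$
*The infimum is over all measurable functions of the pooled labeled and unlabeled data. If $\theta$ is also $\nu$-moderate for some $\nu$, then $C^\star$ is the inverse of the semiparametric efficient information at $\theta$.*

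There is also a pointwise comparison that covers light-tailed errors.

**Corollary 4.9 (Uniformly minimum variance).** *Assume Condition V.*

1. *Let $\psi$ satisfy (2), with $\psi$ and $\partial_y\psi$ bounded and continuous in $y$. Then $(\Lambda\psi)^\top C^\star\Lambda\psi\le Q(\psi)$.*
2. *Let $G$ be known, $Ex=0$ and $E|x|^4+E\xi^2<\infty$. For any weights $W_m\succ0$, the matrix $C^\star$ is at most the asymptotic covariance of $(\sum_mT_m^\top W_mT_m)^{-1}\sum_mT_m^\top W_m\widetilde b_m$, where the $\widetilde b_m$ are the local least squares fits.*

### 4.2 Comparison under Gaussian Features

Let $G=\mathcal N(0,\Sigma)$ be known. The earlier analyses likewise treat $\Sigma$, or the matrices $T_m$ derived from it, as known. Put
$$A_m=T_m^\top\Sigma_mT_m,\qquad \gamma_m=(\Sigma-A_m)\beta,\qquad s_m=\beta^\top\gamma_m.$$
Then $\xi_m\sim F*\mathcal N(0,s_m)$ is independent of $x_{S_m}$. In our normalization, the minimum covariances of [OSW] and COLLAB are
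$$C_{\rm OSW}=\Big(\sum_m\frac{\pi_mf_m(0)^2}{E(\tau-1\{\xi_m<0\})^2}A_m\Big)^{-1},\qquad C_{\rm LS}=\Big(\sum_m\frac{\pi_m}{\operatorname{Var}\xi_m}A_m\Big)^{-1}.$$
Here $f_m$ is the density of the local residual, as in Appendix B.2 of [OSW]. The first formula requires $f_m$ to be continuous and positive at zero, and the second requires finite, positive variances.

**Corollary 4.10.** *In this setting the following hold.*

1. *$C^\star\preceq C_{\rm OSW}$ and $C^\star\preceq C_{\rm LS}$ whenever the right sides are defined.*
2. *If $F=\mathcal N(0,\sigma^2)$ with $\sigma>0$, then*
$$(C^\star)^{-1}=C_{\rm LS}^{-1}+2\sum_m\frac{\pi_m}{\sigma_m^4}(\gamma_m-\bar\gamma)(\gamma_m-\bar\gamma)^\top,\tag{6}$$
*where $\sigma_m^2=\sigma^2+s_m$ and $\bar\gamma$ is the mean of the $\gamma_m$ with weights proportional to $\pi_m/\sigma_m^4$.*
3. *Suppose every $s_m>0$, $F(0)=\tau$, and zero is the unique $\tau$-quantile of $F$. Then the minimax equality of Theorem 4.8 still holds when $U_\delta$ is restricted to $F'(0)=\tau$.*

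By part 3, when every agent misses a relevant feature, knowing that the intercept is zero does not lower the bound.

## 5 Numerical Illustration

Take two equally large agents with $S_1=\{1\}$ and $S_2=\{2\}$. Let the features be standard Gaussian with correlation $\rho$, let $\beta=(1,1)^\top$, and let $F=\mathcal N(0,\sigma^2)$. Then $\gamma_1=(1-\rho^2)\mathbf e_2$ and $\gamma_2=(1-\rho^2)\mathbf e_1$. By symmetry, $a=(1,-1)^\top$ is an eigenvector of $C^\star$ and $C_{\rm LS}$. Formula (6) gives
$$\frac{a^\top C_{\rm LS}\,a}{a^\top C^\star a}=1+\frac{2(1+\rho)^2}{1-\rho^2+\sigma^2}.$$
This ratio diverges as $\rho\uparrow1$ and $\sigma\downarrow0$. At the median, $C_{\rm OSW}=(\pi/2)C_{\rm LS}$.

Table 1: Asymptotic variance for $\beta_1-\beta_2$ relative to our estimator, computed from the formulas above.

| $\rho$ | $\sigma^2$ | COLLAB | OSW, $\tau=1/2$ |
|---|---|---|---|
| 0 | 1 | 2.0 | 3.1 |
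| 0.5 | 0.25 | 5.5 | 8.6 |
| 0.9 | 0.01 | 37.1 | 58.3 |

The gain arises because the agents share one error law. Differences between their residual distributions therefore carry information about $\beta$, which an ensemble of local slopes discards.

## 6 Conclusion

One round of short messages attains the pooled-data minimax variance without Gaussian features, error moments or a complete agent. The results are asymptotic in fixed dimension, and they concern the slopes rather than an unknown intercept. Where Condition V fails, we prove normality but not optimality. Proposition 4.4 rules out unrestricted heteroscedasticity; structured forms of it remain open.

## References

Anonymous (n.d.). One-shot weighted ensemble estimation for federated quantile regression: Optimal statistical guarantees under heterogeneous structured data. Manuscript under review. [OSW]

T. B. Berrett (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

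S. Bonhomme (2012). Functional differencing. *Econometrica* 80.

M. Carrasco and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16.

C. Cheng, G. Cheng and J. Duchi (2023). Collaboratively learning linear models with structured missing data. *NeurIPS* 36.

A. Feuerverger and P. McDunnough (1981). On the efficiency of empirical characteristic function procedures. *JRSS B* 43.

J. Huang, H. Wang, Y. Lei and Y. Chen (2025). Efficient semiparametric inference for distributed data with blockwise missingness. arXiv:2508.16902.

P. J. Huber (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35.

N. Keriven, A. Bourrier, R. Gribonval and P. Pérez (2018). Sketching for large-scale learning of mixture models. *Information and Inference* 7.

R. Koenker (2005). *Quantile Regression*. Cambridge University Press.

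P. Kundu, R. Tang and N. Chatterjee (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. *Biometrika* 106.

B. M. Risebrow and T. B. Berrett (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

N. Wiener (1932). Tauberian theorems. *Annals of Mathematics* 33.

G. Xu, H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43.

## A Theoretical Proofs

We use Anderson's lemma in this form: $C\preceq C'$ implies $\ell[C]\le\ell[C']$ (van der Vaart, 1998, Lemma 8.5).

### A.1 Proof of Proposition 4.4

Let $q$ be the $\mathcal N(0,\Sigma)$ density and $s=s(x)=\mathbf 1^\top x$. Take a smooth function $\Gamma$ equal to one on $[-2/3,2/3]$ and to zero outside $[-3/4,3/4]$. Define
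$$H(x,y)=s(x)e^{-|x|^4}\,\Gamma\Big(\frac{y-s(x)}{\langle y\rangle}\Big),\qquad \Delta(x,y)=\frac1{q(x)}\sum_{A\subseteq[d]}(-1)^{|A|}H(x-2\langle y\rangle\mathbf 1_A,\,y).$$
The function $\Delta$ has three properties.

(a) For every $k$, $\int q\Delta\,dx_k=0$. Indeed, for $k\notin A$, the terms $A$ and $A\cup\{k\}$ cancel after integration.

(b) Uniformly in $x$, $|\Delta|+|\partial_y\Delta|\le Ce^{-y^2}$. To see this, put $x'=x-2\langle y\rangle\mathbf 1_A$. On the support of the corresponding term, $|y|\le4|s(x')|+3$, so $|x|+|y|\le C(1+|x'|)$. The factor $e^{-|x'|^4}$ then dominates all others.

(c) For $y$ in a neighborhood of the segment between $s$ and $2s$, we have $\Delta=r(x):=se^{-|x|^4}/q(x)$. On that segment $|y-s|\le|y|/2$. Hence $\Gamma=1$ for $A=\emptyset$, while for $A\ne\emptyset$ the argument of $\Gamma$ exceeds one.

Ignore the null set $s=0$. Put $a=\min(s,2s)$, $b=\max(s,2s)$ and $\mu=\epsilon|r(x)|$. For a small constant $\epsilon>0$, we have $\mu<b-a$ for all $x$. Using positive and negative parts, define
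$$f_\pm(y\mid x)=\epsilon(\partial_y\Delta)^\pm+1_{[a-\mu_1,\,a+\mu/2]}(y)+1_{[b-\mu/2,\,b+\mu_2]}(y),$$
with distribution functions $F_\pm$. Choose $\mu_1(x)$ so that $F_+(s\mid x)=\tau$, and $\mu_2(x)$ so that $f_+$ has mass one. By (b), $\mu_1=\tau+O(\epsilon)$ and $\mu_2=1-\tau+O(\epsilon)$ uniformly in $x$. Both are therefore positive for small $\epsilon$.

Now $F_+-F_-=\epsilon\Delta$, so $f_-$ also has mass one. By (c), $F_+(2s\mid x)=\tau+\epsilon r(x)$, and hence $F_-(2s\mid x)=\tau$. Both densities are uniformly bounded and equal one near $s$ and near $2s$. Bounded convergence gives the second assertion, and (a) gives the third. ∎

### A.2 Proof of Lemma 4.5

We drop the subscript $N$ from the parameters. Define
$$R^\circ_k(b)=\varphi_\xi(\eta)\{\widehat\varphi(\eta\beta+\eta\mathbf e_k)\widehat\varphi(\eta b)-\widehat\varphi(\eta\beta)\widehat\varphi(\eta b+\eta\mathbf e_k)\}.$$
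Since $|\widehat\varphi|\le1$, Chebyshev's inequality at finitely many points gives $\sup_b|\widehat R(b)-R^\circ(b)|=O_p(N^{-1/2})$. Also $R^\circ(\beta)=0$, and eventually $|\beta|\le\sqrt K$. Thus $R^\circ(\widetilde\beta)=O_p(N^{-1/2})$.

Convergence in $W_2$ makes $|x|^2$ uniformly integrable, so the unlabeled sample mean and covariance are consistent. Consider the ball $|z|\le2K^{-1/2}$. There, $\widehat\varphi$ and its first two derivatives differ from their values at zero by at most the sample mean of $(1+|x|^2)\min(2,2K^{-1/2}|x|)$, which is $o_p(1)$. With probability tending to one, $\widehat L=\log\widehat\varphi$ is therefore defined on this ball, and $\nabla^2\widehat L=-\Sigma+o_p(1)$ uniformly on it.

Integrating the Hessian gives, uniformly for $|b|\le\sqrt K$,
$$\begin{aligned}\Delta_k&:=\widehat L(\eta\beta+\eta\mathbf e_k)-\widehat L(\eta\beta)-\widehat L(\eta b+\eta\mathbf e_k)+\widehat L(\eta b)\\&=\eta^2\{\mathbf e_k^\top\Sigma(b-\beta)+o_p(1)|b-\beta|\}.\end{aligned}$$
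We have $R^\circ_k(b)=\varphi_\xi(\eta)\widehat\varphi(\eta\beta)\widehat\varphi(\eta b+\eta\mathbf e_k)(e^{\Delta_k}-1)$. The prefactor tends to one uniformly, using tightness of $(F_N)$ for $\varphi_\xi(\eta)$. Also $\Delta_k=o_p(1)$ uniformly. Hence, with probability tending to one,
$$|R^\circ(b)|\ge\tfrac12\lambda_{\min}(\Sigma)\,\eta^2|b-\beta|\quad\text{for all }|b|\le\sqrt K.$$
Taking $b=\widetilde\beta$ proves the lemma. ∎

### A.3 Proof of Theorem 4.6

**Step 1: Population quantities.** Fix $K$. Let $P_m,V_m,D$ be the population versions of $\widehat P_m,\widehat V_m,\widehat D$ at $b=\beta$, and put
$$\Omega=\sum_{m\ge1}\pi_m^{-1}P_mV_mP_m^\top+\kappa P_0V_0P_0^\top.$$
A real vector $z$, indexed like $\widehat g$, specifies a combination $\psi_z\in\mathcal T$ of the real and imaginary parts of (1). Direct calculation gives
$$E[\psi_{t,j,j'}\mid x]=\varphi_\xi(t)e^{itZ}\{e^{iu^\top x}v_{j'}(t)-e^{iu'^\top x}v_j(t)\},$$
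$$\Lambda\psi_{t,j,j'}=t\varphi_\xi(t)\{\nabla\varphi(t\beta+u)v_{j'}(t)-\nabla\varphi(t\beta+u')v_j(t)\}.\tag{7}$$
The linear part of $\widehat g(\beta)$ is $\bar g=\sum_{m\ge0}P_m(\bar B_m-EB_m)$. By the first identity, $z^\top\bar g$ is the $\pi$-weighted sum of the local sample means of $\psi_z$, minus the unlabeled sample mean of $E[\psi_z\mid x]$. Together with (7), this gives
$$z^\top\Omega z=Q(\psi_z),\qquad D^\top z=-\Lambda\psi_z.$$

In (7), take $j=(m,t\mathbf e_k)$ and $j'=(m,0)$ with $k\in S_m$, and let $t\to0$. With $L=\log\varphi$, the right side equals
$$t\varphi_\xi(t)v_j(t)v_{j'}(t)\{\nabla L(t\beta+t\mathbf e_k)-\nabla L(t\beta)\}=-t^2\{\Sigma\mathbf e_k+o(1)\}.$$
So $\Lambda$ maps $\mathcal T$ onto $\mathbb R^d$. By dominated convergence, $Q$ and $\Lambda$ are continuous in the frequencies of any fixed finite combination. The grid becomes dense, so $D$ has rank $d$ for all large $K$.

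For such $K$, put $W=(\Omega+K^{-1}I)^{-1}$ and $C_K=(D^\top WD)^{-1}$. Then
$$a^\top C_Ka=\min\{z^\top\Omega z+|z|^2/K:\ D^\top z=a\}.\tag{8}$$
The grids are nested, so $C_K$ decreases to a matrix $C_\infty$. Its quadratic form is the infimum (3) restricted to grid frequencies. By continuity in the frequencies, $(\Lambda\psi)^\top C_\infty\Lambda\psi\le Q(\psi)$ for every $\psi\in\mathcal T$. Hence $C_\infty$ satisfies (3), and $C_K\downarrow C^\star$.

**Step 2: Expansion along $\theta_N\to\theta$.** Now evaluate $D,\Omega,W$ at $\theta_N$ and $K=K_N$, with the actual ratios $N/n_m$. Write $C_{(N)}=(D^\top WD)^{-1}$. For fixed large $K'$, formula (8) bounds $C_{(N)}$ by its version on grid $K'$. That version converges to $C_{K'}(\theta)$ by continuity. Thus $C_{(N)}$ is bounded, and each of its limit points is $\preceq C^\star$.

Write $O_*(a_N)$ for $O_p(K^ca_N)$ with some constant $c$. All dimensions are polynomial in $K$. The entries of each $B_m$ are bounded by one. The first two derivatives in $b$ of the entries of $B_0$ are bounded by $K|x|$ and $K^2|x|^2$. Also $\|W\|,\|\widehat W\|\le K$. Chebyshev's inequality and Lemma 4.5 therefore show that
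$$\widehat D-D,\quad\widehat\Omega-\Omega,\quad\widehat W-W,\quad\widehat C-C_{(N)},\quad\bar g$$
are all $O_*(N^{-1/2})$. The bilinear map defining $\widehat g$ vanishes at the population means. Bilinearity and Taylor's theorem give
$$\widehat g(\widetilde\beta)=\bar g+\widehat D(\widetilde\beta-\beta_N)+O_*(N^{-1}).$$
Substituting in (4) and using $K=N^{o(1)}$,
$$\sqrt N(\widehat\beta-\beta_N)=-\sqrt N\,C_{(N)}D^\top W\bar g+o_p(1).$$
The leading term is a sum of independent centered vectors, each bounded by $O(K^cN^{-1/2})=o(1)$. Its covariance is
$$V_{(N)}=C_{(N)}D^\top W\Omega WDC_{(N)}\preceq C_{(N)}.$$
By Lindeberg's theorem, every subsequence has a further subsequence with limit law $\mathcal N(0,V)$, for some $V\preceq C^\star$.

**Step 3: Conclusions.** By Anderson's lemma, the upper limit of the risk along every sequence $\theta_N\to\theta$ is at most $\ell[C^\star]$. A diagonal choice of nearly worst parameters gives the bound on $\mathcal R_{N,\delta}$.

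Finally let $\theta_N=\theta$. The vector $z=WDC_{(N)}a$ satisfies $D^\top z=a$. The matrix $\Omega$ is a sum of positive semidefinite terms whose scalar coefficients converge. Hence
$$a^\top V_{(N)}a=z^\top\Omega z\ge(1-o(1))Q(\psi_z)\ge(1-o(1))a^\top C^\star a.$$
So $V_{(N)}$ and $C_{(N)}$ both converge to $C^\star$. ∎

### A.4 Proof of Lemma 4.7

The first case is immediate. For the second, take $u=-t\beta$.

For the third, set $\varphi_k(z)=\operatorname{Re}\varphi(z-z_k\mathbf e_k)$. This function is real analytic, equals one at zero, and does not depend on $z_k$. If Condition V fails at $t$, then $t\ne0$. By coverage, $z=t\beta$ is then a zero of every $\varphi_k$. This is impossible for $d=1$, so let $d\ge2$.

A nonzero analytic function vanishes to finite order. Thus some partial derivative $g_1$ of $\varphi_1$, possibly of order zero, has $g_1(z)=0$ and $\partial_kg_1(z)\ne0$ for some $k$. For this $k$, some partial derivative $g_2$ of $\varphi_k$ has $g_2(z)=0$ and $\nabla g_2(z)\ne0$. Since $\partial_kg_2=0$, the two gradients are linearly independent.

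So $z$ lies on one of countably many manifolds of dimension $d-2$. The scalar multiples of their points form a countable union of smooth images of $(d-1)$-dimensional manifolds, which is a null set. ∎

### A.5 Proof of Theorem 4.8

Let $\mathcal K=\{\psi\in L^2(O):E[\psi\mid\xi]=0\}$. This closed subspace contains $\mathcal T$ by (2).

**Lemma A.1.** *If $\theta$ is $\nu$-moderate and Condition V holds, then $\mathcal T$ is dense in $\mathcal K$.*

*Proof.* Let $\psi_0\in\mathcal K$ be orthogonal to $\mathcal T$. We show that $\psi_0=0$.

The density of $y$ given $w$ is $p(y\mid w)=E[f(y-Z)\mid w]$. It satisfies (5) with the same constant. Let $\mathcal E_0=L^2(dy/f)$, and let $\mathcal E$ be the space of functions $r(w,y)$ with $E_w\int|r|^2/p\,dy<\infty$. Both spaces are taken complex.

By (5), translation of $y$ by $c$ has norm at most $C\langle c\rangle^\nu$ on both spaces. Translation is strongly continuous on $\mathcal E_0$, because continuous compactly supported functions are dense. The same argument applies for each $w$, and dominated convergence extends it to $\mathcal E$. In particular, convolution with a function $\alpha$ is bounded on both spaces if $\int\langle c\rangle^\nu|\alpha(c)|\,dc<\infty$.

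Put $r=\psi_0p\in\mathcal E$ and $r_j(y)=E_w[\chi_j(w)r(w,y)]$. By the Cauchy–Schwarz inequality and (5),
$$|r_j(y)|^2\le\|\chi_j\|_\infty^2\,E_w[r^2/p]\;Ef(y-Z)\le C\,E\langle Z\rangle^{2\nu}\,f(y)\,E_w[r^2/p].$$
Hence $r_j\in\mathcal E_0$. Write $\mathcal F\alpha(t)=\int e^{ity}\alpha(y)\,dy$, so that $\mathcal Fr_j(t)=E[\psi_0\chi_je^{ity}]$. Orthogonality to (1) says that
$$v_{j'}\,\mathcal Fr_j=v_j\,\mathcal Fr_{j'}\quad\text{on }\mathbb R,\text{ for all }j,j'.\tag{9}$$

Take a Schwartz function $q$ with $\int q=1$ and with $\mathcal Fq$ compactly supported. Put $q_R(y)=Rq(Ry)$. By Condition V and compactness, there is a finite set $J$ of channels such that $V=\sum_{j\in J}|v_j|^2$ is positive on the support of $\mathcal Fq_R$. For $j\in J$, define $\alpha_j$ by
$$\mathcal F\alpha_j=\mathcal Fq_R\cdot\bar v_j/V.$$
The right side has compact support and is $C^{2\nu}$, since $E|x|^{2\nu}<\infty$. Plancherel's theorem gives $\int\langle c\rangle^{4\nu}|\alpha_j|^2<\infty$. The Cauchy–Schwarz inequality then gives $\int\langle c\rangle^\nu|\alpha_j|<\infty$. Therefore
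$$g_R:=\frac1f\sum_{j\in J}\alpha_j*r_j\in L^2(F).$$

Put $\psi_R=(q_R*r)/p\in L^2(O)$. For every $t$ and every channel $j'$, identity (9) yields
$$E[g_R(\xi)\chi_{j'}e^{ity}]=v_{j'}\sum_{j\in J}\mathcal F\alpha_j\,\mathcal Fr_j=\mathcal Fq_R\,\mathcal Fr_{j'}=E[\psi_R\chi_{j'}e^{ity}].$$
Uniqueness of Fourier transforms, applied for each agent, gives $\psi_R=E[g_R(\xi)\mid O]$. Since $\psi_0\in\mathcal K$, it follows that $E[\psi_0\psi_R]=E[\psi_0g_R(\xi)]=0$.

As $R\to\infty$, strong continuity and the polynomial bound on translations give $q_R*r\to r$ in $\mathcal E$. That is, $\psi_R\to\psi_0$ in $L^2(O)$. Hence $E\psi_0^2=0$. ∎

**Step 1: The information at a moderate parameter.** Let $\theta$ be $\nu$-moderate. Take $h\in\mathbb R^d$ and bounded centered functions $g(\xi)$ and $b(x)$. If $\kappa=0$, take $b=0$ and omit the unlabeled component below. Consider the path
$$t\mapsto\big(\beta+th,\ (1+tg)\,dF,\ (1+tb)\,dG\big).\tag{10}$$
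Since $f$ has finite Fisher information and $E|x|^2<\infty$, the law of $(x,y)$ is differentiable in quadratic mean along this path. Its score is $h^\top\dot l+g(\xi)+b(x)$, where $\dot l=-xf'(\xi)/f(\xi)$.

Passing to a statistic preserves this differentiability and replaces the score by its conditional expectation (van der Vaart, 1998, Lemma 25.34). At $t=N^{-1/2}$, the pooled experiment is therefore locally asymptotically normal, with squared norm
$$E\big(E[h^\top\dot l+g+b\mid O]\big)^2+\kappa^{-1}Eb^2.$$
The efficient information $h^\top I_{\rm eff}h$ is the infimum of this expression over $g$ and $b$.

Consider the Hilbert space of pairs $(\psi(O),\phi(x))$ with $E[\psi\mid\mathsf m]=0$, $E\phi=0$ and squared norm $E\psi^2+\kappa^{-1}E\phi^2$. A pair is orthogonal to all nuisance scores $(E[g+b\mid O],b)$ exactly when $\psi\in\mathcal K$ and $\phi=-\kappa E[\psi\mid x]$. Its squared norm is then $Q(\psi)$. The projection theorem gives
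$$h^\top I_{\rm eff}h=\sup_{\psi\in\mathcal K}\{2h^\top E[\psi\dot l]-Q(\psi)\}.$$
We dropped the centering constraint here because subtracting $E[\psi\mid\mathsf m]$ preserves $\mathcal K$, $Q(\psi)$ and $E[\psi\dot l]$.

The objective is continuous on $L^2(O)$. For $\psi\in\mathcal T$, integration by parts gives $E[\psi\dot l]=\Lambda\psi$. By Lemma A.1 and (3),
$$h^\top I_{\rm eff}h=\sup_a\{2h^\top a-a^\top C^\star a\}.$$
The left side is finite for every $h$. So $C^\star$ is invertible and $I_{\rm eff}^{-1}=C^\star$.

We now apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In this setting it says that every estimator sequence satisfies
$$\sup_A\ \liminf_N\ \max_{(h,g,b)\in A}E\,\ell\big(\sqrt N(T_N-\beta-h/\sqrt N)\big)\ge\ell[I_{\rm eff}^{-1}].\tag{11}$$
Here $A$ ranges over finite sets, and the expectations are under (10) with $t=N^{-1/2}$.

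**Step 2: Added noise increases the bound.** Let $\theta$ be arbitrary. Obtain $\theta^\zeta$ by adding an independent variable $\zeta$ to $\xi$. This changes neither $\mathcal T$ nor Condition V.

For $\psi\in\mathcal T$, put $\psi^\zeta(w,y)=E_\zeta\psi(w,y+\zeta)$. This operation multiplies (1) by $Ee^{it\zeta}$, so $\psi^\zeta\in\mathcal T$. We have
$$\Lambda_\theta\psi^\zeta=\Lambda_{\theta^\zeta}\psi,\qquad E_\theta[\psi^\zeta\mid x]=E_{\theta^\zeta}[\psi\mid x].$$
Jensen's inequality then gives $Q_\theta(\psi^\zeta)\le Q_{\theta^\zeta}(\psi)$. Hence
$$C^\star(\theta)\preceq C^\star(\theta^\zeta).\tag{12}$$

**Step 3: Arbitrary errors.** Let $\zeta$ have density $k_\epsilon(y)\propto\langle y/\epsilon\rangle^{-2\nu}$, and write $\theta_\epsilon=\theta^\zeta$. This density satisfies (5) and $|k_\epsilon'|\le(\nu/\epsilon)k_\epsilon$. Both inequalities pass to $F*k_\epsilon$. Thus $\theta_\epsilon$ is $\nu$-moderate whenever $E|x|^{2\nu}<\infty$, and $\theta_\epsilon\to\theta$ as $\epsilon\to0$.

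Take $\nu=1$. Given $\delta$, fix $\epsilon$ with $\theta_\epsilon\in U_\delta$. Any finite set of local alternatives at $\theta_\epsilon$ eventually lies in $U_\delta$. Apply (11) at $\theta_\epsilon$ to estimators within $1/N$ of the minimax risk. With (12) and Anderson's lemma, we obtain
$$\liminf_N\inf_T\mathcal R_{N,\delta}(T)\ge\ell[C^\star(\theta_\epsilon)]\ge\ell[C^\star(\theta)].$$
Theorem 4.6 gives the matching upper bound. ∎

### A.6 Proof of Corollary 4.9

Work at $\theta_\epsilon$. Lemma A.1, (3) and (12) imply
$$E[\psi\dot l]^\top C^\star(\theta)\,E[\psi\dot l]\le Q_{\theta_\epsilon}(\psi)\quad\text{for all }\psi\in\mathcal K.$$
For part 1, take $\nu=1$. The given $\psi$ lies in $\mathcal K$, and integration by parts gives $E[\psi\dot l]=\Lambda_{\theta_\epsilon}\psi$. Let $\epsilon\to0$ and use dominated convergence.

For part 2, put $H=\sum_mT_m^\top W_mT_m$. The contrast $a$ of the ensemble has influence function
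$$\psi=\pi_m^{-1}a^\top H^{-1}T_m^\top W_m\Sigma_m^{-1}x_{S_m}\xi_m\quad\text{on }\{\mathsf m=m\}.$$
It satisfies (2), has $\Lambda\psi=a$, and gives asymptotic variance $Q(\psi)$. Repeat the argument with $\nu=2$, for which $E\zeta^2$ is finite and tends to zero. ∎

### A.7 Proof of Corollary 4.10

First, $\mathcal T$ contains every real trigonometric polynomial $\sum_{t,j}z_{t,j}\chi_je^{ity}$ that satisfies (2). Indeed, (2) forces $\sum_jz_{t,j}v_j(t)=0$ for each $t$. For any $j'$, we then have
$$\sum_jz_{t,j}\psi_{t,j,j'}=v_{j'}(t)\,e^{ity}\sum_jz_{t,j}\chi_j,$$
and $v_{j'}(t)\ne0$ for Gaussian features. Define
$$\mathcal I(h)=\sup_{\psi\in\mathcal T}\{2h^\top\Lambda\psi-Q(\psi)\}=\sup_a\{2h^\top a-a^\top C^\star a\}.$$
By convex conjugacy, if $B\succ0$ and $\mathcal I(h)\ge h^\top Bh$ for all $h$, then $C^\star\preceq B^{-1}$.

**Part 1.** For real trigonometric polynomials $g_m$, take
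$$\psi=t^{-1}\sin(t\,x_{S_m}^\top T_mh)\,g_m(\xi_m)\quad\text{on }\{\mathsf m=m\}.\tag{13}$$
The vector $x_{S_m}$ is symmetric and independent of $(x-T_m^\top x_{S_m},\xi)$. So (2) holds and $\psi\in\mathcal T$. Letting $t\to0$ gives
$$\mathcal I(h)\ge\sum_m\pi_m\,h^\top A_mh\,\{2Eg_m'(\xi_m)-Eg_m(\xi_m)^2\}.$$
Periodization and Fejér approximation extend this inequality to $g_m\in C^1_c$. Smooth cutoffs extend it to all $C^1$ functions with bounded derivative and $Eg_m(\xi_m)^2<\infty$.

Optimizing the scale of $g_m$ turns the braces into $(Eg_m')^2/Eg_m^2$. Smooth approximations of $\tau-1\{\cdot<0\}$ give the coefficients in $C_{\rm OSW}$. The choice $g_m(y)=y-E\xi_m$ gives those in $C_{\rm LS}$.

**Part 2.** Put $c_m=h^\top(\gamma_m-\bar\gamma)/\sigma_m^4$, so that $\sum_m\pi_mc_m=0$. The Gaussian path $(\beta+th,\ \sigma^2-2th^\top\bar\gamma)$ has observed score
$$\psi^\star=x_{S_m}^\top T_mh\;\xi_m/\sigma_m^2+c_m(\xi_m^2-\sigma_m^2)\quad\text{on }\{\mathsf m=m\}.$$
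For $\psi\in\mathcal T$, differentiate $E\psi$ along this path. By (2), the change in $\sigma^2$ contributes nothing, so $E[\psi\psi^\star]=h^\top\Lambda\psi$. Therefore
$$2h^\top\Lambda\psi-Q(\psi)=Q(\psi^\star)-Q(\psi-\psi^\star).$$

The first term of $\psi^\star$ is an $L^2$ limit of functions (13). For the second, consider the function equal to
$$2c_mt^{-2}\{1-e^{t^2s_m/2}\cos(t\xi_m)\}\quad\text{on }\{\mathsf m=m\}.$$
Its mean given $\xi=c$ is $2t^{-2}(1-\cos tc)\sum_m\pi_mc_m=0$, so it lies in $\mathcal T$. As $t\to0$, it converges in $L^2$ to $c_m(\xi_m^2-s_m)$. This differs from the second term of $\psi^\star$ by a function of $\mathsf m$, which does not affect $Q$.

Hence $\mathcal I(h)=Q(\psi^\star)=\sum_m\pi_m\{h^\top A_mh/\sigma_m^2+2c_m^2\sigma_m^4\}$, which is (6).

**Part 3.** In Step 3 of Section A.5, shift the Cauchy variable $\zeta$ so that the new error law has $\tau$-quantile zero. Uniqueness of the original quantile makes the shift tend to zero with $\epsilon$. Inequality (12) still applies. Let $f$ be the resulting density.

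The paths (10) must now satisfy $\lambda(g):=E[g(\xi)1\{\xi\le0\}]=0$. For $0<t\le1$, set
$$g_t=\frac{1_{[-t,0]}-1_{(0,t]}}{tf}.$$
This function is bounded and centered, with $\lambda(g_t)=1$. Let $q_m$ be the $\mathcal N(0,s_m)$ density. On $\{\mathsf m=m\}$,
$$E[g_t(\xi)\mid O]=\frac{((g_tf)*q_m)(\xi_m)}{(f*q_m)(\xi_m)}.$$
The numerator is bounded in absolute value by $Cte^{-c\xi_m^2}$. By (5), the denominator is at least $c\langle\xi_m\rangle^{-2}$. So this score tends to zero uniformly as $t\to0$.

For any bounded centered $g$, the direction $g-\lambda(g)g_t$ is admissible, and its observed score converges to that of $g$. The constraint thus leaves the closed nuisance space, and hence $I_{\rm eff}$, unchanged. The lower bound follows as before, and the upper bound is inherited from Theorem 4.6. ∎
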